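# Rounding with Lookahead in Wide Random Networks: A Sharp Quantization-Depth Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory limits the depth of a wide random network with an $N$-level activation to a power of $N$, and to a few layers when $N=2$. This limit assumes that each neuron is rounded on its own. We determine how far it moves when a layer is rounded jointly, by a rule that sees the next $k$ weight matrices. The weights remain i.i.d. Gaussian, and only $N$-level activations pass between layers. At infinite width, let $L_{\max}$ be the largest depth at which such a network can approximate the output of the linear network with the same weights. We prove that $L_{\max}\le 2(k+1)^{3/2}N^2e^{2\sqrt{k\ln N}}$. An exponential-time rule matches the exponent: for every fixed $N\ge2$, $\ln L_{\max}=(2+o(1))\sqrt{k\ln N}$ as $k\to\infty$. We also give a polynomial-time rule, which is stochastic rounding with correlated coins. With full lookahead and $O(\ln^{3/2}L)$ levels, it tracks every hidden layer of a wide depth-$L$ linear or shaped ReLU network to any fixed accuracy.

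## 1 Introduction

A network that stores its activations at low precision makes a rounding error in every layer, and these errors limit its depth. Blumenfeld, Gilboa and Soudry [1] studied this limit for wide networks at initialization. They found that no staircase activation is critical, that the depth scale of the sign activation is below 3, and that independent stochastic rounding lowers it further. For evenly spaced levels they obtained the numerical law $L_{\max}\propto N^{1.82}$.

Their model imposes two restrictions. Each neuron holds one of $N$ values, and that value is chosen without regard to the rest of the network. Only the first is needed to save memory and to multiply at low precision. We keep it and relax the second, allowing the rounding rule to see the whole layer and the next $k$ weight matrices. A product of Gaussian matrices preserves the norm of a typical vector, yet it strongly contracts a large subspace. A rule that knows this subspace can place its error there.

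Our contributions, all at infinite width, are as follows.

- We prove (section 4.2) a lower bound on the error of every rule with lookahead $k$, measured against the linear network with the same weights. It caps the depth at $2(k+1)^{3/2}N^2e^{2\sqrt{k\ln N}}$.
- We construct (section 4.3) exponential-time rules that attain this exponent, including the constant 2, for fixed $N$ and large $k$. In particular, binary activations reach depth $L$ with lookahead $O(\ln^2L)$.
- We show (section 5) that correlating the coins of stochastic rounding, in polynomial time, gives depth $kN^2$ up to logarithmic factors, for linear and shaped ReLU networks.

## 2 Related work

The mean field theory of signal propagation was developed in [2, 3] and applied to quantized networks in [1, 4]. Tarawneh [5] recently studied how the required precision grows with depth in trained networks. Error accumulation can be reduced when extra information is available. Soltanalian [6] passes an error-feedback carry along a residual network, and Guo [7] analyzes compensation of inherited error when weights are quantized layer by layer. Our rules have no carry and no access to the full-precision activations.

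Moving error into harmless directions is the principle of sigma-delta quantization [8], where oversampling supplies those directions. It also underlies the weight quantizers GPTQ [9] and DiscQuant [10], the latter based on discrepancy theory. The closest information-theoretic work [11, 12] describes the limits of quantizing one linear layer by reverse waterfilling. We use the same allocation of precision. Here, however, the vector is requantized in every layer, on a fixed grid, under a distortion measure that keeps changing. We know of no earlier bound on depth as a function of lookahead.

Our main rounding lemma is related to the symmetric binary perceptron and to random vector balancing [13, 14], but it needs a nonzero target and orthonormal constraints. Its proof adds one constraint at a time, following Talagrand [15], and uses the concentration of random projections [16]. The description of Gaussian products by nested subspaces is classical [17]. Section 5 uses the Gram–Schmidt walk [18], which Harshaw et al. [19] used to control the covariance of random signs.

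## 3 Preliminaries: networks with lookahead

### 3.1 The model

Let $x\in\mathbb R^{n_0}$ satisfy $\|x\|^2=n_0$. The weights are $W_1\in\mathbb R^{n\times n_0}$, $W_2,\dots,W_L\in\mathbb R^{n\times n}$ and $W_{L+1}\in\mathbb R^{1\times n}$. Their entries are independent centered Gaussians with variance one over the fan-in. An *$N$-level network with lookahead $k$* is

$$h_0=x,\qquad \alpha_l=W_lh_{l-1},\qquad h_l=\phi_l(\alpha_l;W_{l+1},\dots,W_{l+k})\in S_l^n,\qquad f=W_{L+1}h_L. \tag{1}$$

Here $S_l\subset\mathbb R$ is a fixed set of at most $N$ levels, and matrices with index above $L+1$ are omitted. The rules $\phi_l$ are measurable. They may depend on $n$, on $L$, and on a random seed independent of the weights.

Write $P_{l,b}=W_b\cdots W_{l+1}$, with $P_{l,l}=I$. The linear network has hidden states $z_l=P_{0,l}x$ and output $f_{\rm lin}=W_{L+1}z_L$, with $\mathbb Ef_{\rm lin}^2=1$. Define

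$$\mathcal E(N,k,L)=\limsup_{n\to\infty}\ \inf\ \mathbb E(f-f_{\rm lin})^2,\qquad L_{\max}(N,k)=\sup\{L:\mathcal E(N,k,L)\le\tfrac12\},$$

where the infimum is over levels and rules.

This definition extends the depth scale of [1] at zero bias. Take an odd entrywise activation $\phi$, and absorb the weight variance and the variance fixed point into it, so that $\mathbb E\phi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. The fixed point slope of [1] is then $\chi=(\mathbb EZ\phi(Z))^2$, and the depth scale is $\xi=-1/\ln\chi$. At infinite width, each layer multiplies the covariance of $\alpha_l$ and $z_l$ by $\mathbb EZ\phi(Z)$. After the best rescaling of the output, the error is therefore $1-\chi^L=1-e^{-L/\xi}$.

A small error also implies signal propagation. Since $\alpha_1\sim\mathcal N(0,I)$, a rule has the same error $\varepsilon$ at every input. Hence $\mathbb Ef(x)f(x')$ is within $2\sqrt\varepsilon+\varepsilon$ of the input correlation $\langle x,x'\rangle/n_0$.

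We write $\|v\|_n=\|v\|/\sqrt n$. The terms "with high probability" (whp), $o_P$ and $O_P$ refer to $n\to\infty$ with $N,k,L$ fixed.

### 3.2 Stable subspaces

Let $\Gamma_1,\dots,\Gamma_L$ be independent Haar orthogonal matrices, included in the seed. For $1\le l\le t\le L$, apply Gram–Schmidt to the rows of $\Gamma_tP_{l,t}$, and let $F_l^t$ be the orthogonal matrix with the resulting vectors as columns. For $u\in[0,1)$, let $V_l^t(u)$ be the orthogonal complement of its first $\lfloor un\rfloor$ columns, and let $\Pi_l^t(u)$ project onto this subspace. Layer $l$ can compute these objects when $t\le l+k$.

**Lemma 1.** *Let $l\le b\le t$ and $j=b-l$. Almost surely $P_{l,b}V_l^t(u)=V_b^t(u)$. Moreover,*

$$\|P_{l,b}\Pi_l^t(u)\|\le(j+2)e^{-uj/2}\ \text{ whp},\qquad \tfrac1n\|P_{l,b}\Pi_l^t(u)\|_F^2=(1-u)^{j+1}+o_P(1).$$

Proof: See Appendix A.

## 4 The trade-off between quantization, lookahead and depth

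### 4.1 Warm-up: where the square root comes from

We start with a heuristic. By Lemma 1, an error along column $un$ of $F_l^{l+k}$ shrinks by about $e^{-ku/2}$ over the next $k$ layers. Suppose we want every error to end at size $e^{-ka/2}$. Directions with $u>a$ need no care, while a direction with $u<a$ needs precision $e^{-k(a-u)/2}$. The cost is

$$\int_0^a\frac{k(a-u)}2\,du=\frac{ka^2}4$$

nats per neuron, and $\ln N$ nats are available. This gives $ka=2\sqrt{k\ln N}$. If errors from different layers add in squares, the network survives for $e^{ka}$ layers.

### 4.2 General rules

**Theorem 1.** *Consider the networks in eq. 1, with $N\ge2$.*

*(i) For all $k\ge0$ and $L\ge1$,*

$$\mathcal E(N,k,L)\ge1-\exp\Big(-D\Big\lfloor\frac L{k+1}\Big\rfloor\Big),\qquad D=\frac{e^{-2\sqrt{k\ln N}}}{N^2\sqrt{k+1}}.$$

*Hence $L_{\max}(N,k)\le2(k+1)^{3/2}N^2e^{2\sqrt{k\ln N}}$.*

*(ii) For every $\varepsilon>0$ there is $k_0(N,\varepsilon)$ such that, if $k\ge k_0$ and $L\le e^{(2-\varepsilon)\sqrt{k\ln N}}$, then $\mathcal E(N,k,L)\le1/k$. This is achieved with $N$ evenly spaced levels from $-1$ to $1$.*

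*Consequently, for fixed $N$ and $k\to\infty$,*

$$\ln L_{\max}(N,k)=(2+o(1))\sqrt{k\ln N}.$$

Proof: See Appendix B for (i) and Appendix D for (ii).

At $k=0$, part (i) gives $L_{\max}\le2N^2$ for every rule, including joint and randomized ones. Any fixed lookahead still gives at most $N^{2+o(1)}$.

### 4.3 Rules that attain the bound

The construction must use almost all of the $N^n$ grid points, and its errors must add in squares. The next lemma provides both properties. Let $S$ consist of $N$ evenly spaced points from $-1$ to $1$.

**Lemma 2.** *For each $\delta\in(0,\ln N)$ there is $\theta=\theta(N,\delta)>0$ with the following property. Let $0<\beta\le\theta$ and $d=\lfloor\beta n\rfloor$. Let $\eta:[0,1]\to(0,1]$ be nondecreasing, with*

$$\int_0^\beta\ln(1/\eta(u))\,du\le\ln N-\delta.$$

*To every $n\times d$ matrix $U$ with orthonormal columns and every $y\in\mathbb R^d$, one can measurably assign $h(U,y)\in S^n$ and a decomposition $U^Th-y=e+e'$ such that:*

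*(a) For all $u\in[0,1]$, the coordinates of $e$ with index at most $un$ have norm at most $\eta(u)\sqrt n$.*

*(b) If $U$ is Haar distributed, then $\mathbb E\langle v,e\rangle^2\le\|v\|^2$ for all fixed $y,v$.*

*(c) If $U$ is Haar distributed, then $\|e'\|_n\to0$ in probability, uniformly over $\|y\|_n^2\le\theta$.*

Proof: See Appendix C.

We group the layers into blocks of about $k^{3/4}$. All layers in a block use the same endpoint $t$, and match the leading coordinates of $\alpha_l$ in the basis $F_l^t$. The other coordinates receive errors of order one. These could leak into the leading coordinates when the endpoint changes, so the first layer of each new block projects them away before it rounds.

## 5 Correlated stochastic rounding

The rule above searches an exponentially large set, and its hidden states need not resemble those of the linear network. We now give an efficient rule that tracks all hidden states. It also applies to the shaped ReLU

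$$\varphi(s)=s+\lambda|s|/\sqrt L,$$

a scaling that keeps the total nonlinearity of a depth-$L$ network of order one when $\lambda>0$ [20]. The full-precision network is $\bar\alpha_1=\alpha_1$, $\bar\alpha_{l+1}=W_{l+1}\varphi(\bar\alpha_l)$.

**Theorem 2.** *For every $\lambda\ge0$ there is $C_\lambda$ such that the following holds. Let $L\ge2$, $1\le k\le L$, $0<\varepsilon\le\frac12$ and*

$$N^2\ge C_\lambda\,\frac L{k\varepsilon^2}\,\ln^3\frac L\varepsilon.$$

*There is a polynomial-time randomized rule with lookahead $k$, on $N$ evenly spaced levels, for which*

$$\max_{l\le L}\|\alpha_l-\bar\alpha_l\|_n\le\varepsilon\quad\text{whp}.$$

*Given the weights and the earlier layers, each $h_{l,i}$ has the law of ordinary unbiased stochastic rounding of $\varphi(\alpha_{l,i})$, clipped to the range of the grid.*

Proof: See Appendix E.

For $k=L$ and fixed accuracy, $\frac32\log_2\ln L+O(1)$ bits per neuron suffice. Without lookahead, Theorem 1(i) requires $\frac12\log_2L-O(1)$ bits even to approximate the linear output. Each neuron taken alone behaves as in ordinary stochastic rounding, so the gain comes entirely from correlations between neurons.

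## 6 Discussion

The polynomial trade-off of [1] depends on rounding without knowledge of the weights. With $N$ fixed, the lookahead needed to approximate a wide linear network of depth $L$ is $(1+o(1))\ln^2L/(4\ln N)$.

Our results concern the forward pass at initialization, with the width taken to infinity first. They make no claim about training. Theorem 1(ii) is asymptotic in $k$, and even the rule of Theorem 2 costs more than the matrix product it precedes. We do not know whether a polynomial-time rule can attain the exponent of Theorem 1, or what the sharp law is for a fixed nonlinear reference such as $\tanh$.

# Appendix

## A Gaussian products and proof of Lemma 1

We use three standard facts. Let $P$ be a product of $j$ independent square weight matrices.

**(P1)** Multiplication by $P$ or $P^T$ preserves the norm of an independent vector, or the Frobenius norm of an independent matrix, up to a factor $1+o_P(1)$. Indeed, $\|Pv\|^2/\|v\|^2$ is a product of $j$ independent $\chi_n^2/n$ variables and tends to 1 in $L^1$.

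**(P2)** $\|P\|\le j+1+o_P(1)$. This follows by induction from (P1), Gaussian concentration, and the Chevet–Gordon inequality $\mathbb E\|AW\|\le\|A\|+\|A\|_F/\sqrt n$ for fixed $A$ [21].

**(P3)** Suppose that, given $A$, the vector $v$ is uniformly oriented in a subspace of bounded codimension. If $\|A\|$ and $\|v\|_n$ are $O_P(1)$, concentration on the sphere gives $\|Av\|_n^2=\|v\|_n^2\|A\|_F^2/n+o_P(1)$.

*Proof of Lemma 1.* Abbreviate $V_l=V_l^t(u)$ and $\Pi_l=\Pi_l^t(u)$. The space $V_l$ is the kernel of the first $\lfloor un\rfloor$ rows of $\Gamma_tP_{l,t}$. Thus $V_l=W_{l+1}^{-1}V_{l+1}$, which proves the first claim.

Choose an orthonormal basis $B_l$ as a measurable function of $V_l$. Condition on $\Gamma_t,W_{l+2},\dots,W_t$. Then $V_l$ is determined by $(I-\Pi_{l+1})W_{l+1}$, which is independent of $\Pi_{l+1}W_{l+1}$. So $B_{l+1}^TW_{l+1}B_l$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of the conditioning. The restriction of $P_{l,b}$ to $V_l$ is therefore a product of $j$ independent such matrices, of size $n-\lfloor un\rfloor$. Rescale and apply (P1) and (P2). ∎

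**A symmetry.** Fix a layer $l<L$ and an orthogonal matrix $\Omega$. The substitution

$$W_l\mapsto\Omega W_l,\qquad W_{l+1}\mapsto W_{l+1}\Omega^T,\qquad\Gamma_l\mapsto\Gamma_l\Omega^T \tag{2}$$

preserves the joint law of the weights and the seed. It fixes $F_j^t$ for $j<l$, and $P_{j,b}$ for $j<l<b$. It sends $F_l^t$ to $\Omega F_l^t$, and $P_{l,b}$ to $P_{l,b}\Omega^T$ for $b>l$.

In both constructions, the layers to which we apply eq. 2 are preceded only by layers that compute $h_j$ from $\alpha_j$, the matrices $F_j^t$ and independent coins. By induction, the substitution fixes $h_j$ for $j<l$ and sends $\alpha_l$ to $\Omega\alpha_l$.

## B Proof of Theorem 1(i)

**One window.** Shannon's lower bound states that if $X\sim\mathcal N(0,K)$ in $\mathbb R^d$ and $\hat X$ takes at most $M$ values, then

$$\mathbb E\|X-\hat X\|^2\ge d\,(\det K)^{1/d}M^{-2/d}.$$

Let $P$ be a product of $k$ square weight matrices, and let $g\sim\mathcal N(0,I_n)$ be independent of $P$. Suppose that, given $P$, the vector $\hat g$ takes at most $N^n$ values. Fix $u\in(0,1]$, and let $B$ consist of the first $d=\lfloor un\rfloor$ rows of $P$. Applying Shannon's bound to $Bg$ gives

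$$\mathbb E\|P(g-\hat g)\|_n^2\ge D_n:=\frac dn\,N^{-2n/d}\,\mathbb E\det(BB^T)^{1/d}. \tag{3}$$

By rotational invariance and the Bartlett decomposition, $\det(BB^T)$ is distributed as a product of $k$ independent copies of $\prod_{i=0}^{d-1}(\chi^2_{n-i}/n)$. Hence

$$\frac1d\,\mathbb E\ln\det(BB^T)\to\frac ku\int_0^u\ln(1-s)\,ds=-k\sum_{j\ge1}\frac{u^j}{j(j+1)}\ge-\frac{k(u+u^2)}2.$$

Put $R=\ln N$. Jensen's inequality gives

$$\liminf_n D_n\ge u\exp\big(-k(u+u^2)/2-2R/u\big).$$

If $k\ge4R$, take $u=2\sqrt{R/k}\ge(k+1)^{-1/2}$. The right side then equals $uN^{-2}e^{-2\sqrt{kR}}$. If $k<4R$, take $u=1$ and use $k\le2\sqrt{kR}$. In both cases $\liminf D_n\ge D$.

**Many windows.** Fix the seed. The $\sigma$-fields $\mathcal G_l=\sigma(h_l,W_{l+1},\dots,W_{L+1})$ decrease with $l$, and $f$ is measurable with respect to each of them. Thus

$$\mathbb E(f-f_{\rm lin})^2\ge1-v_l,\qquad v_l:=\mathbb E\big(\mathbb E[f_{\rm lin}\mid\mathcal G_l]^2\big).$$

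Let $l+k\le L$. The pair $(z_l,h_l)$ depends only on $W_1,\dots,W_{l+k}$. Therefore $\mu_l=\mathbb E[z_l\mid\mathcal G_l]$ is a function of $(h_l,W_{l+1},\dots,W_{l+k})$. Since $\mathbb E[f_{\rm lin}\mid\mathcal G_l]=P_{l,L+1}\mu_l$, integrating out the later weights gives $v_l=\mathbb E\|P_{l,l+k}\mu_l\|_n^2$.

Put $l'=l+k+1$ and suppose $l'+k\le L$. Orthogonality of martingale increments gives

$$v_l-v_{l'}=\mathbb E\big\|P_{l',l'+k}\big(W_{l'}P_{l,l+k}\mu_l-\mu_{l'}\big)\big\|_n^2.$$

Condition on $W_1,\dots,W_{l+k}$. The vector $W_{l'}P_{l,l+k}\mu_l$ is then centered Gaussian with covariance $\|P_{l,l+k}\mu_l\|_n^2I$, independent of $W_{l'+1},\dots,W_{l'+k}$. Given these $k$ matrices, $\mu_{l'}$ takes at most $N^n$ values. The argument for eq. 3 yields $v_l-v_{l'}\ge D_nv_l$. Applied to $z_1\sim\mathcal N(0,I)$, it also yields $1-v_1\ge D_n$.

There are $J=\lfloor L/(k+1)\rfloor$ layers $l=1,k+2,2k+3,\dots$ with $l+k\le L$. The error is therefore at least $1-e^{-JD_n}$, for every rule and every seed. This proves the first claim. If $\mathcal E\le\frac12$, then $JD\le\ln2$, so $L\le2(k+1)/D$. ∎

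## C Proof of Lemma 2

### C.1 The rule

Apply Gram–Schmidt to $y$ followed by the standard basis of $\mathbb R^d$, discarding the one dependent vector. This gives an orthonormal basis $q_0,\dots,q_{d-1}$ with $y=\|y\|q_0$. For $i<d$, the first $i$ standard basis vectors lie in the span of $q_0,\dots,q_i$. Put $w_i=Uq_i$ and $\eta_i=\eta(i/n)$.

Let $\mathcal S_0=\{h\in S^n:|\langle w_0,h\rangle-\|y\||\le3\}$, replaced by $S^n$ if it is empty. For $i=1,\dots,d-1$, let $\rho_i$ be the fraction of $h\in\mathcal S_{i-1}$ with $|\langle w_i,h\rangle|\le\eta_i$.

- If $\rho_i\ge1/\ln n$, call step $i$ *regular*, and let $\mathcal S_i$ consist of these points.
- Otherwise, let $M_i$ be the average of $\langle w_i,h\rangle^2$ over $\mathcal S_{i-1}$, and keep the points with $\langle w_i,h\rangle^2\le2M_i$. At least half remain.

Output the lexicographically first $h\in\mathcal S_{d-1}$, and set

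$$e=\sum_{i\text{ regular}}\langle w_i,h\rangle q_i,\qquad e'=U^Th-y-e.$$

The first $i$ coordinates of $e$ have squared norm at most $\sum_{j=1}^i\eta_j^2$, which proves (a). For $i\ge1$, replacing $w_i$ by $-w_i$ preserves the Haar law and all the sets $\mathcal S_j$. The coefficients of $e$ in the basis $(q_i)$ therefore have zero cross moments. They are bounded by 1, which proves (b). It remains to prove (c).

### C.2 Few grid points lie near a small subspace

There is $c=c(N,\delta)\in(0,1)$ such that, for large $n$, at most $e^{\delta n/8}$ points of $S^n$ lie within $c\sqrt n$ of any given subspace of dimension at most $cn$.

To see this, cover the ball of radius $\sqrt n$ in the subspace by at most $(3/c)^{cn}$ balls of radius $c\sqrt n$. Each such grid point is within $2c\sqrt n$ of a center. Two points that share a center differ in at most $4c^2N^2n$ coordinates. The exponential growth rates of the cover and of this Hamming ball both tend to zero with $c$.

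Choose $\theta\le c/2$ so that $2\sqrt\theta\ln N+5\theta/c^2\le\delta/2$.

### C.3 One step

Let $\ell_i=\ln(|\mathcal S_{i-1}|/|\mathcal S_i|)$, so that $0\le\ell_i\le\ln\ln n$. Condition on $w_0,\dots,w_{i-1}$, and suppose $|\mathcal S_{i-1}|\ge e^{\delta n/4}$. We claim that for large $n$, uniformly in $i$ and in the conditioning,

$$\mathbb E\ell_i\le\ln(1/\eta_i)+5/c^2,\qquad\mathbb E\big[M_i\mathbf 1\{i\text{ not regular}\}\big]=o(1). \tag{4}$$

Let $K_0$ be the span of $w_0,\dots,w_{i-1}$. Write $w_i=g/\|g\|$, with $g$ standard Gaussian on $K_0^\perp$. Except with exponentially small probability, $\|g\|\ge\sqrt n/2$.

Let $\bar h$ be the projection of $h/\sqrt n$ onto $K_0^\perp$. The average of $\bar h\bar h^T$ over $\mathcal S_{i-1}$ has trace at most 1. Its eigenvectors with eigenvalue above $n^{-1/2}$ thus span a space $K_1$ of dimension at most $\sqrt n$. Write $\bar h=h^{(1)}+h^{(2)}$, with $h^{(1)}\in K_1$ and $h^{(2)}\perp K_1$. Call $h$ *good* if $\|h^{(2)}\|\ge c$. By section C.2 applied to $K_0+K_1$, at least half of $\mathcal S_{i-1}$ is good. Define

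$$\rho'=\frac{\#\{h\in\mathcal S_{i-1}\text{ good}:|\langle g,\bar h\rangle|\le\eta_i/2\}}{|\mathcal S_{i-1}|},\qquad\bar\rho=\mathbb E[\rho'\mid g^{(1)}],$$

where $g^{(1)}$ is the projection of $g$ onto $K_1$. When $\|g\|\ge\sqrt n/2$, we have $\rho_i\ge\rho'$.

*Concentration.* By Gebelein's inequality, indicator functions of two jointly Gaussian variables with correlation $r$ have covariance at most $|r|$. The average of $\langle h^{(2)},h'^{(2)}\rangle^2$ over pairs in $\mathcal S_{i-1}$ is the sum of squares of the remaining eigenvalues, which is at most $n^{-1/2}$. Hence $\operatorname{Var}(\rho'\mid g^{(1)})\le c^{-2}n^{-1/4}$. By Chebyshev's inequality,

$$\rho_i\ge\bar\rho-1/\ln n \tag{5}$$

outside an event of probability $O(n^{-1/4}\ln^2n)$.

*The conditional mean.* For good $h$, the variable $\langle g,h^{(2)}\rangle$ has standard deviation in $[c,1]$. So

$$\mathbb P\big(|\langle g,\bar h\rangle|\le\eta_i/2\mid g^{(1)}\big)\ge\frac{\eta_i}{\sqrt{2\pi}}\exp\Big(-\frac{1+\langle g,h^{(1)}\rangle^2}{c^2}\Big).$$

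Average over good $h$, apply Jensen's inequality, and use $\mathbb E\langle g,h^{(1)}\rangle^2\le1$. This gives

$$\mathbb E\ln(2/\bar\rho)\le\ln(1/\eta_i)+\ln(4\sqrt{2\pi})+2/c^2. \tag{6}$$

Suppose eq. 5 holds. A regular step then has $\rho_i\ge\bar\rho/2$, and any other step has $\ell_i\le\ln2$. In both cases $\ell_i\le\ln(2/\bar\rho)$. The exceptional event contributes $o(1)$ to $\mathbb E\ell_i$, so the first part of eq. 4 follows.

Under eq. 5, a step that is not regular has $\ln(2/\bar\rho)\ge\ln\ln n$. Since $\eta_i\ge\eta(0)>0$, eq. 6 and Markov's inequality show that this has probability $o(1)$. Also $\mathbb EM_i^2\le12$, because $w_i$ is uniform on the unit sphere of a space of dimension at least $n/2$. Cauchy–Schwarz gives the second part of eq. 4.

### C.4 All steps

Let $\|y\|^2\le\theta n$. Whp $\sum_{j\le2\sqrt\theta n}|w_{0,j}|\ge\sqrt{\theta n}$, since $2\sqrt{2/\pi}>1$. Take the shortest initial segment of coordinates on which $\sum_j|w_{0,j}|\ge\|y\|$, and set $h_j=\operatorname{sign}(w_{0,j})$ there. The overshoot is at most 1. If the other coordinates are chosen uniformly from $S$, their contribution to $\langle w_0,h\rangle$ has mean zero and variance at most 1. By Chebyshev's inequality, at least three quarters of these choices lie in $\mathcal S_0$. Thus whp

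$$\ln|\mathcal S_0|\ge(1-2\sqrt\theta)\,n\ln N-1.$$

Subtracting conditional means from the $\ell_i$ gives martingale differences bounded by $\ln\ln n$. By the maximal inequality, their partial sums are uniformly $o_P(n)$. Up to and including the first step at which the size drops below $e^{\delta n/4}$, eq. 4 therefore gives

$$\tfrac1n\ln|\mathcal S_i|\ge(1-2\sqrt\theta)\ln N-(\ln N-\delta)-5\theta/c^2-o_P(1)\ge\delta/2-o_P(1).$$

So whp no such step occurs. Finally, whp $\|e'\|^2\le9+2\sum_{i\text{ not regular}}M_i$, which is $o_P(n)$ by eq. 4. All estimates are uniform in $y$. ∎

## D Proof of Theorem 1(ii)

### D.1 The construction

Put $R=\ln N$, fix $\delta\in(0,R/2)$, and take $\theta$ from Lemma 2. Throughout, $k$ is large in terms of $N$ and $\delta$. Set

$$a=2\sqrt{(R-2\delta)/k},\qquad\beta=k^{-1/8},\qquad m=\lceil k^{3/4}\rceil,\qquad\eta(u)=k^{-6}e^{-k(a-u)_+/2}.$$

Then $a\le\beta\le\theta$ and $\int_0^\beta\ln(1/\eta)=R-2\delta+6\beta\ln k\le R-\delta$, so Lemma 2 applies. We prove the error bound for every

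$$L\le e^{(k-m)a}. \tag{7}$$

This suffices, since $m/k\to0$ and $\delta$ is arbitrary.

Let $L_0=\max(L-k,0)$. Split the layers $1,\dots,L_0$ into consecutive blocks of length $m$, the last possibly shorter. If $l$ belongs to the block starting at $s$, put $t(l)=s+k$. Thus $k-m\le t(l)-l\le k$. Let $U_l$ consist of the first $d=\lfloor\beta n\rfloor$ columns of $F_l^{t(l)}$.

If $l>1$ starts a block, put $J_l=I-\Pi_l^{t(l-1)}(\beta)$. Otherwise put $J_l=I$. For $l\le L_0$, the rule is

$$y_l=U_l^TJ_l\alpha_l,\qquad h_l=h(U_l,y_l).$$

The remaining layers are defined in section D.5. With $e_l,e_l'$ from Lemma 2, the rounding error is

$$r_l:=h_l-\alpha_l=U_le_l+U_le_l'+\gamma_l+\tilde\gamma_l,$$

where

$$\gamma_l=\Pi_l^{t(l)}(\beta)(h_l-J_l\alpha_l),\qquad\tilde\gamma_l=(J_l-I)\alpha_l.$$

For $b\le L_0+1$ we have $\alpha_b=z_b+\sum_{j<b}P_{j,b}r_j$.

### D.2 Errors in the stable subspaces

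Whp $\|\alpha_j\|_n\le3$, so $\|\gamma_j\|_n\le4$ and $\|\tilde\gamma_j\|_n\le3$. Each of these vectors lies in some $V_j^t(\beta)$ with $t\ge j+m$. For $j+m\le b\le L$, Lemma 1 and (P2) give, whp,

$$\|P_{j,b}\gamma_j\|_n+\|P_{j,b}\tilde\gamma_j\|_n\le7(L+2)(m+2)e^{-\beta m/2}\le k^{-3}/L. \tag{8}$$

The last inequality holds because $\beta m\ge k^{5/8}$, while $\ln L=O(\sqrt k)$.

### D.3 The errors $e_j$ add in squares

We show that whp, for all $b\le L$,

$$\Big\|\sum_{j<b,\ j\le L_0}P_{j,b}U_je_j\Big\|_n\le k^{-3}. \tag{9}$$

At most $k$ terms have $t(j)\ge b$. By (P2) and Lemma 2(a), each has $\|\cdot\|_n$ at most $(k+2)k^{-6}$.

Now suppose $t(j)<b$. Split $e_j$ into $k$ bands, where band $p\in\{0,\dots,k-1\}$ contains the indices in $(pn/k,(p+1)n/k]$. The image of band $p$ under $U_j$ lies in $V_j^{t(j)}(p/k)$ and has $\|\cdot\|_n$ at most $\eta((p+1)/k)$. With $\kappa=1-m/k$, Lemma 1 gives, whp,

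$$\|P_{j,t(j)}U_je_j\|_n\le\frac{k+2}{k^6}\sum_{p=0}^{k-1}e^{-\kappa p/2-(ka-p-1)_+/2}\le\frac{k+2}{k^5}\,e^{-\kappa(ka-1)/2}\le\frac3{k^4\sqrt L}.$$

The last step uses eq. 7. This vector depends only on the seed and $W_1,\dots,W_{t(j)}$. By (P1), multiplication by $P_{t(j),b}$ changes its norm by a factor $1+o_P(1)$. The squared norms of the terms in eq. 9 thus sum to at most $4k^{-9}+9k^{-8}+o_P(1)$.

For $i<j<b$, the normalized inner product of terms $i$ and $j$ is $\langle v,e_j\rangle/n$, where

$$v=U_j^TP_{j,b}^TP_{i,b}U_ie_i.$$

Apply eq. 2 at layer $j$. It fixes $y_j$ and $v$, and sends $U_j$ to $\Omega U_j$. Hence $U_j$ is Haar distributed and independent of $(y_j,v)$. Since $\|v\|=O_P(\sqrt n)$, Lemma 2(b) gives $\langle v,e_j\rangle/n=o_P(1)$. This proves eq. 9.

### D.4 The targets remain feasible

We prove by induction on $l\le L_0$ that $\|e_l'\|_n=o_P(1)$. By eq. 2, $U_l$ is Haar distributed and independent of $y_l$. By Lemma 2(c), it is enough to show that $\|y_l\|_n^2\le\theta$ whp.

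Let $s$ start the block of $l$, and consider $J_s\alpha_s=J_sz_s+\sum_{j<s}J_sP_{j,s}r_j$. For $j$ in the preceding block, Lemma 1 gives $J_sP_{j,s}\gamma_j=0$. Every other nonzero $\gamma_j$ or $\tilde\gamma_j$ in this sum has $j\le s-m$. Eqs. 8 and 9 and the induction hypothesis therefore give

$$\|J_s\alpha_s-J_sz_s\|_n\le2k^{-3}+o_P(1).$$

Within the current block, Lemma 1 gives $U_l^TP_{j,l}\gamma_j=0$. So

$$y_l=U_l^TP_{s,l}J_s\alpha_s+\sum_{s\le j<l}U_l^TP_{j,l}U_j(e_j+e_j').$$

With $A=U_l^TP_{s,l}J_s$, it follows that

$$\|y_l-Az_s\|_n\le(m+2)(2k^{-3}+mk^{-6})+o_P(1)\le1/k+o_P(1).$$

The vector $z_s$ is uniformly oriented and independent of $A$, and $\|z_s\|_n=1+o_P(1)$. Also, $U_l$ is independent of $P_{s,l}$. By (P3) and (P1),

$$\|Az_s\|_n^2\le\tfrac1n\|U_l^TP_{s,l}\|_F^2+o_P(1)=\beta+o_P(1).$$

Since $\sqrt\beta+1/k<\sqrt\theta$, the induction is complete.

### D.5 The last layers

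Each layer $l>L_0$ knows the row vector $\pi_l=P_{l,L+1}$. The first such layer receives the scalar

$$\tau=\pi_{L_0+1}\alpha_{L_0+1}=f_{\rm lin}+W_{L+1}\sum_{j\le L_0}P_{j,L}r_j.$$

The sum is independent of $W_{L+1}$. By sections D.2–D.4, it has $\|\cdot\|_n\le3k^{-3}$ whp.

Layer $l$ chooses $h_l\in\{\pm1\}^n$ so that $\pi_lh_l$ is as close as possible to $\pi_l\alpha_l$. Layer $L$ first clips this target to $[-k,k]$. Flipping signs one at a time shows that every target in $[-\|\pi_l\|_1,\|\pi_l\|_1]$ can be matched within $\|\pi_l\|_\infty$. The vector $\pi_l$ is uniformly oriented with norm $1+o_P(1)$, so $\|\pi_l\|_1\to\infty$ and $\|\pi_l\|_\infty\to0$ in probability. Since $\pi_{l+1}\alpha_{l+1}=\pi_lh_l$, the output equals the clipped value of $\tau$ up to $o_P(1)$. Thus

$$|f-f_{\rm lin}|\le|\tau-f_{\rm lin}|+(|f_{\rm lin}|-k)_++o_P(1).$$

We always have $|f|\le k+\|\pi_L\|$, so $f$ and $f_{\rm lin}$ have fourth moments bounded in $n$. Moreover, $f_{\rm lin}$ converges in law to $Z\sim\mathcal N(0,1)$. By uniform integrability,

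$$\limsup_n\mathbb E(f-f_{\rm lin})^2\le18k^{-6}+2\,\mathbb E(|Z|-k)_+^2\le1/k.\qquad∎$$

## E Proof of Theorem 2

We use two published results.

- **The Gram–Schmidt walk** [18, Theorem 1.3]. Given vectors $v_1,\dots,v_n$ of norm at most 1 and $\sigma^0\in[-1,1]^n$, a polynomial-time randomized algorithm returns $\sigma\in\{\pm1\}^n$ such that $Y=\sum_i(\sigma_i-\sigma_i^0)v_i$ satisfies $\mathbb Ee^{\langle v,Y\rangle}\le e^{20\|v\|^2}$ for all $v$.
- **A quadratic tail bound** [22]. If $M$ is positive definite and $\mathbb Ee^{\langle v,X\rangle}\le e^{v^TMv/2}$ for all $v$, then $\|X\|^2\le\operatorname{tr}M+2\|M\|_F\sqrt s+2\|M\|s$ with probability at least $1-e^{-s}$.

We also use the following consequence of rotational invariance.

**(P4)** Let a fixed number of vectors be jointly rotation invariant, with $\|\cdot\|_n=O_P(1)$ and normalized Gram matrix $K$. The coordinate average of a continuous function of these vectors, of at most quadratic growth, is within $o_P(1)$ of its mean under $\mathcal N(0,K)$. To see this, represent the vectors as the columns of $G(G^TG/n)^{-1/2}K^{1/2}$, with $G$ standard Gaussian, and apply the uniform law of large numbers.

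**The rule.** Take $N$ evenly spaced levels from $-A$ to $A$, with spacing $\Delta=2A/(N-1)$. We choose $A$ below. At layer $l$, put $t=\min(l+k,L)$ and

$$\Sigma_l=\frac1k\sum_{p=0}^{k-1}\Pi_l^t(p/k),\qquad\kappa_l=\max_i(\Sigma_l^{-1})_{ii}.$$

Let $\varphi(\alpha_l)+c_l$ be $\varphi(\alpha_l)$ clipped to $[-A,A]^n$. Write it as a vector of cell midpoints plus $\Delta\sigma^0/2$, with $\sigma^0\in[-1,1]^n$. Run the walk on the columns of $(\kappa_l\Sigma_l)^{-1/2}$ with fresh coins, and replace $\sigma^0$ by $\sigma$. This gives $h_l=\varphi(\alpha_l)+c_l+\zeta_l$. Given the weights, the $\Gamma_t$ and the earlier coins,

$$\mathbb Ee^{\langle v,\zeta_l\rangle}\le\exp(5\Delta^2\kappa_l\,v^T\Sigma_lv). \tag{10}$$

In particular, $\zeta_l$ has mean zero. Each neuron is thus rounded without bias to one of its two neighboring levels, as claimed.

With absolute values taken entrywise, put $w_l=\lambda L^{-1/2}(|\alpha_l|-|\bar\alpha_l|)$. Then

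$$\alpha_b-\bar\alpha_b=\sum_{l<b}P_{l,b}(\zeta_l+w_l+c_l). \tag{11}$$

Set $X_l=\|\alpha_l-\bar\alpha_l\|_n^2$ and $\nu=\varepsilon^2e^{-3\lambda^2}/12$. We bound the three sums separately.

**Clipping.** By (P1) and (P4), $\|\bar\alpha_l\|_n^2\to(1+\lambda^2/L)^{l-1}\le e^{\lambda^2}$ in probability. By eq. 2, $\alpha_l$ is rotation invariant. On the event $X_l\le1$, (P4) therefore gives

$$\|c_l\|_n^2\le\mathbb E\big((1+\lambda)(e^{\lambda^2/2}+2)|Z|-A\big)_+^2+o_P(1).$$

Choose $A=C_\lambda'\sqrt{\ln(L/\varepsilon)}$ so that the expectation is at most $\nu/(L(L+2))^2$. On the event that $X_l\le1$ for all $l<b$, (P2) gives $\|\sum_{l<b}P_{l,b}c_l\|_n^2\le\nu+o_P(1)$.

**Rounding.** The matrix $\Sigma_l$ has a Haar distributed eigenbasis and eigenvalues $1/k,2/k,\dots,1$, each of multiplicity $n/k+O(1)$. Put $H=\sum_{p=1}^k1/p$. Concentration on the sphere and a union bound give $\kappa_l\le2H$ whp. On this event, iterating eq. 10 shows that $\sum_{l<b}P_{l,b}\zeta_l$ satisfies the hypothesis of the tail bound, conditionally on the weights and the $\Gamma_t$, with

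$$M=20\Delta^2H\sum_{l<b}P_{l,b}\Sigma_lP_{l,b}^T.$$

We have $\|M\|=O_P(1)$. With $j=\min(b-l,k)$, Lemma 1 and (P1) give, in probability,

$$\frac1n\operatorname{tr}(P_{l,b}\Sigma_lP_{l,b}^T)\to\frac1k\sum_{p=0}^{k-1}\Big(1-\frac pk\Big)^{j+1}\le\frac1k+\frac1{j+2}.$$

Summing over $l$ and taking $s=\ln n$, we obtain

$$\Big\|\sum_{l<b}P_{l,b}\zeta_l\Big\|_n^2\le20\Delta^2H(2L/k+H)+o_P(1)\le\nu+o_P(1).$$

The last inequality follows from $H\le1+\ln L$ and the hypothesis on $N$, for large enough $C_\lambda$.

**The nonlinear term.** Fix $l<b$. Let $v$ be any vector with $\|v\|_n=O_P(1)$ that eq. 2, applied at layer $l$, sends to $\Omega v$. The triple $(v,\alpha_l,\bar\alpha_l)$ is rotation invariant, and the function $(r,s,s')\mapsto r(|s|-|s'|)$ is odd. So (P4) gives $\langle v,w_l\rangle/n=o_P(1)$.

Taking $v=P_{l,b}^TP_{j,b}w_j$ for $j<l$ shows that the cross terms in $\|\sum_lP_{l,b}w_l\|_n^2$ are $o_P(1)$. Taking $v$ to be each Gram–Schmidt vector of $(\alpha_l,\bar\alpha_l)$, scaled to $\|v\|_n=1$, shows that the projection of $w_l$ onto their span has $\|\cdot\|_n=o_P(1)$.

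By eq. 2, the conditional law of $P_{l,b}$ given $(\alpha_l,\bar\alpha_l)$ is invariant under right multiplication by rotations fixing that span. We may therefore apply (P3) to the remaining part of $w_l$, obtaining $\|P_{l,b}w_l\|_n^2=\|w_l\|_n^2+o_P(1)$. Since $\|w_l\|_n^2\le\lambda^2X_l/L$,

$$\Big\|\sum_{l<b}P_{l,b}w_l\Big\|_n^2\le\frac{\lambda^2}L\sum_{l<b}X_l+o_P(1).$$

**Conclusion.** On the event that $X_l\le1$ for all $l<b$, eq. 11 gives

$$X_b\le6\nu+\frac{3\lambda^2}L\sum_{l<b}X_l+o_P(1).$$

Starting from $X_1=0$, induction yields

$$X_b\le6\nu(1+3\lambda^2/L)^{b-1}+o_P(1)\le\varepsilon^2/2+o_P(1)$$

for every $b\le L$. ∎
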